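# The Maximal Level of Uniform Finite Sample Stickiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singularity, a nonsticky Fréchet mean can fluctuate less than a Euclidean mean over long ranges of sample sizes. Ulmer, Tran Van and Huckemann (2023) call it finite sample sticky of level $\rho$ if its variance modulation stays below $1-\rho$ for $N\le n\le N^l$. We ask which levels are possible. On the $K$-spider, for large $N$, the answer is a staircase. For $2^{j-1}<l<2^j$ the maximal level tends to $2^{j-1}/(2^j-1)$, and at powers of two it stays strictly between the adjacent steps. We also characterize the attainable profiles of the level as a function of the sample size, and we show that the modulations at $n$ and $n^2$ are never both below $1/5$. The bounds need only second moments and extend to all Hadamard cones, including phylogenetic tree spaces.

## 1 Introduction to the Level of Finite Sample Stickiness

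Data such as phylogenetic trees live in stratified spaces (Billera et al., 2001), where averages are taken in the sense of Fréchet (1948). For $X,X_1,\dots,X_n$ i.i.d. on a Hadamard space $(Q,d)$, the population and sample means
$$\mu=\operatorname*{argmin}_{p\in Q}\mathbb E\,d^2(X,p),\qquad \mu_n=\operatorname*{argmin}_{p\in Q}\sum_{i=1}^n d^2(X_i,p)$$
exist and are unique (Sturm, 2003). Throughout, $0<\sigma^2:=\mathbb E\,d^2(X,\mu)<\infty$. If $\mu$ is a singular point, $\mu_n$ may eventually coincide with it. This is the *stickiness* of Hotz et al. (2013). Huckemann and Eltzner (2020) observed that nonsticky means can imitate it up to large sample sizes.

**Definition 1** (Pennec, 2019; Ulmer et al., 2023). The *variance modulation* is $\mathbf m_n=n\,\mathbb E\,d^2(\mu_n,\mu)/\sigma^2$. A nonsticky $X$ is *finite sample sticky of level $\rho$, with scale $l$ and basis $N$*, if $0<\mathbf m_n<1-\rho$ for all integers $n\in[N,N^l]$.

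Ulmer et al. (2023) take integer scales $l\ge2$; we allow every real $l>1$. They give a sufficient condition on the $K$-spider, based on the Berry–Esseen theorem. The level it provides is always below $1/2$, and their simulations have levels $0.1$ and $0.31$ at scale $2$.

Other finite sample results on Hadamard spaces bound the risk of $\mu_n$ from above (Le Gouic et al., 2023; Brunel and Serres, 2025; Schötz, 2026). For sticky means, Lammers et al. (2023) study the decay of the modulation and Jaffe (2026) the time of sticking. To our knowledge, it has not been asked how closely, and for how long, a nonsticky mean can imitate a sticky one. We therefore study the *maximal level*
$$R_N(l)=\sup_X\ \min_{N\le n\le N^l}(1-\mathbf m_n),$$
where the supremum is over nondegenerate nonsticky $X$ on the $K$-spider.

A mean at the threshold of stickiness has a half-Gaussian limit law (Hotz et al., 2013), which suggests the answer $1/2$. That value is reached only as $l\to\infty$. With
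$$\rho_j=\frac{2^{j-1}}{2^j-1}=\Big(1+\frac12+\dots+\frac1{2^{j-1}}\Big)^{-1},$$
Theorem 13 gives $R_N(l)\to\rho_j$ for $2^{j-1}<l<2^j$:

| scale $l$ | $(1,2)$ | $(2,4)$ | $(4,8)$ | $(8,16)$ |
|---|---|---|---|---|
| $\lim_N R_N(l)$ | $1$ | $2/3$ | $4/7$ | $8/15$ |

This follows from a description of all attainable level profiles (Theorem 12). At $l=2^j$ we prove that the maximal level stays strictly between $\rho_{j+1}$ and $\rho_j$ (Theorem 15), but we do not determine its value. At scale $2$ it is at most $4/5$ for every basis (Theorem 9).

The mechanism is as follows. Let $\sigma=1$, let $\mu$ be very close to the origin, and consider rare observations at distance $x$ on another leg.

- While $n\ll x$, their variance counts fully, because one of them drags $\mu_n$ through the origin.
- For $x\ll n\ll x^2$, it does not count, because the origin absorbs them.
- For $n\gg x^2$, it counts by half, because they have become part of a Gaussian fluctuation.

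Each part of the variance can thus be hidden for one doubling of $\log n$.

## 2 Model Spaces: Spiders and Cones

**Definition 2** (Hotz et al., 2013). For $K\ge3$, the *$K$-spider* $\mathcal S_K$ consists of $K$ half-lines glued at the origin $\mathbf 0$. We write $(x,k)$ for the point at distance $x$ on leg $k$. The *folding map* $F_k$ sends $(x,k)$ to $x$, and $(x,i)$ to $-x$ for $i\ne k$. Put $m_k=\mathbb EF_k(X)$ and $\Sigma_k=\sum_{i=1}^nF_k(X_i)$. Then $X$ is *nonsticky* if some $m_k>0$, *sticky* if all $m_k<0$, and *nondegenerate* if it charges at least three legs.

At most one $m_k$ is positive. In that case $\mu=(m_k,k)$, and otherwise $\mu=\mathbf 0$ (Hotz et al., 2013). Applied to the sample, this gives
$$n^2d^2(\mu_n,\mathbf 0)=\sum_{k=1}^K(\Sigma_k)_+^2. \tag{1}$$

We use two facts on Hadamard spaces (Sturm, 2003, Theorems 6.2 and 6.3). *Jensen's inequality* states that $\varphi(\mu)\le\mathbb E\varphi(X)$ for convex Lipschitz $\varphi$. The *contraction property* states that the means of $X$ and $X'$ are at distance at most $\mathbb E\,d(X,X')$.

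Now let $Q$ be any separable Hadamard space that is a Euclidean cone with apex $\mathbf 0$. Spiders, open books and the tree spaces of Billera et al. (2001) are examples. For a point $\mathbf u$ at unit distance from $\mathbf 0$, the cone metric reads
$$d^2(x,r\mathbf u)=d^2(x,\mathbf 0)-2r\langle x,\mathbf u\rangle+r^2 .$$
Hence $\langle x,\mathbf u\rangle=\lim_{r\to\infty}(r-d(x,r\mathbf u))$ is concave and $1$-Lipschitz in $x$. If $\mu\ne\mathbf 0$, write $\mu=r_0\mathbf u$. Minimizing over $r$ then shows
$$\mu=r_0\mathbf u,\qquad \mathbb E\langle X,\mathbf u\rangle=r_0. \tag{2}$$
Until the end of Section 3 we assume (2), allowing $r_0=0$, and we rescale so that $\sigma=1$.

**Definition 3.** Let $D=d(X,\mu)$ and $\xi=\langle X,\mathbf u\rangle-r_0$, so that $\mathbb E\xi=0$ and $|\xi|\le D$. Put
$$V(x)=\mathbb E[\xi^2;D\le x],\qquad \theta=\mathbb E\xi^2,\qquad \beta=\mathbb ED\le1 .$$
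We call $\theta\in[0,1]$ the *radial share* of the variance.

On the spider, (2) holds whenever some $m_k\ge0$. There $\xi=F_k(X)-m_k$, $|\xi|=D$ and $\theta=1$.

Write $S=\sum_{i=1}^n\xi_i$ and $\Delta=n\,d(\mu_n,\mu)$, so that $\mathbf m_n=\mathbb E\Delta^2/n$.

**Lemma 4.** We have $\Delta\ge S_+$. Moreover, for every $M\ge0$,
$$\mathbb E\big[\Delta^2;\max_iD_i>M\big]\ge n\,\mathbb E\big[(D-n\beta)_+^2;D>M\big].$$
In particular, $\mathbf m_n\ge\mathbb E(D-n\beta)_+^2$.

*Proof.* Jensen's inequality for the sample gives $S\le n(\langle\mu_n,\mathbf u\rangle-\langle\mu,\mathbf u\rangle)\le\Delta$.

Let $T_i=\sum_{k\ne i}D_k$. If all observations except $X_i$ are replaced by $\mu$, the new mean lies at distance $D_i/n$ from $\mu$. By contraction, $\Delta\ge D_i-T_i$. The events $\{D_i>T_i\}$ are disjoint, so
$$\Delta^2\,\mathbf 1\{\max_iD_i>M\}\ge\sum_i(D_i-T_i)_+^2\,\mathbf 1\{D_i>M\}.$$
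Since $T_i$ is independent of $D_i$ and $\mathbb ET_i\le n\beta$, Jensen's inequality conditionally on $D_i$ completes the proof. ∎

## 3 Bounding Uniform Finite Sample Stickiness

**Theorem 5** (Berry–Esseen; Shevtsova, 2011). Let $Z_1,\dots,Z_n$ be i.i.d. and centered with variance $s^2>0$. The distribution function of $\sum Z_i/(s\sqrt n)$ differs from the standard normal one by at most $0.4748\,\mathbb E|Z_1|^3/(s^3\sqrt n)$.

The first part of the next lemma is the zero bias identity of Stein's method (Goldstein and Reinert, 1997).

**Lemma 6.** Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d. and square integrable with $\mathbb EZ_1\le0$. Put $U=\sum Z_i$ and $U'=U-Z_1$. Then
$$\frac1n\mathbb EU_+^2\le\int_0^1\mathbb E\big[Z_1^2\,\mathbf 1\{U'+\tau Z_1>0\}\big]\,d\tau, \tag{3}$$
with equality if $\mathbb EZ_1=0$. If $Z_1$ is centered with variance $s^2$ and $|Z_1|\le c$, then
$$\Big|\frac1n\mathbb EU_+^2-\frac{s^2}2\Big|\le\frac{cs}{\sqrt n}. \tag{4}$$

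*Proof.* We have $\mathbb EU_+^2=n\mathbb E[Z_1U_+]=n\mathbb E[Z_1(U_+-U'_+)]+n\,\mathbb EZ_1\,\mathbb EU'_+$, which gives (3). For (4) we may assume $s>0$. By Theorem 5, for $|z|\le c$,
$$\big|\mathbb P(U'+\tau z>0)-\tfrac12\big|\le\frac{(0.4748+\tau/\sqrt{2\pi})\,c}{s\sqrt{n-1}} .$$
The integral of the right side over $\tau\in[0,1]$ is at most $c/(s\sqrt n)$. ∎

**Theorem 7.** For $n\ge2$ and $n^{-1/4}\le\delta\le1$,
$$\theta-\mathbf m_n\le V(n/\delta)-\tfrac12V(\delta\sqrt n)+13\delta .$$

*Proof.* Put $a=\delta\sqrt n$, $M=n/\delta$ and $B=\{\max_iD_i>M\}$. Note that $1/a\le\delta$, that $\mathbb E[D;D>x]\le1/x$, and that $\mathbb P(D>x)\le1/x^2$. By Lemma 4,
$$\tfrac1n\mathbb E[\Delta^2;B]\ge(1-\delta)^2\,\mathbb E[D^2;D>M]\ge\theta-V(M)-2\delta. \tag{5}$$

Let $\xi'=\xi\mathbf 1\{D\le a\}$ and $\xi''=\xi\mathbf 1\{a<D\le M\}$, and let $U$ and $T$ be their centered sample sums. Then
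$$S^*:=\sum_i(\xi_i'+\xi_i'')=U+T+h,\qquad |h|=n\big|\mathbb E[\xi;D>M]\big|\le\delta .$$
Off $B$ we have $S=S^*$. On $\{D_i>M\}$ the $i$-th summand of $S^*$ vanishes, so independence gives $\mathbb E[(S^*)^2;B]\le nM^{-2}(n+\delta^2)\le n\delta$. By Lemma 4 and the convexity of $x_+^2$,
$$\mathbb E[\Delta^2;B^c]\ge\mathbb E(S^*)_+^2-n\delta\ge\mathbb EU_+^2+2\,\mathbb E[U_+T]+2h\,\mathbb EU_+-n\delta .$$

We bound the three expectations. First, $|\mathbb E\xi'|\le1/a\le\delta$, so (4) with $c=2a$ gives
$$\tfrac1n\mathbb EU_+^2\ge\tfrac12(V(a)-\delta^2)-2\delta .$$
Second, let $U'$ be $U$ without its first summand. It is independent of $\xi_1''$, and $\xi'\xi''=0$. Hence
$$\begin{aligned}|\mathbb E[U_+T]|&=n\big|\mathbb E[(U_+-U_+')(\xi_1''-\mathbb E\xi'')]\big|\\&\le n\,\mathbb E\big[|\xi'-\mathbb E\xi'|\,|\xi''-\mathbb E\xi''|\big]\le3n\,\mathbb E|\xi'|\,\mathbb E|\xi''|\le3n\delta .\end{aligned}$$
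Third, $2|h|\,\mathbb EU_+\le\delta\,\mathbb E|U|\le n\delta$.

Altogether $\frac1n\mathbb E[\Delta^2;B^c]\ge\frac12V(a)-11\delta$. Adding (5) proves the claim. ∎

**Corollary 8.**

(i) If $n_1\ge2$, $n_1^{-1/4}\le\delta\le1$ and $n_{i+1}\ge n_i^2/\delta^4$ for $i<j$, then
$$\sum_{i=1}^j2^{i-j}(\theta-\mathbf m_{n_i})\le\theta-2^{-j}V(\delta\sqrt{n_1})+26\delta .$$

(ii) If $l>2^{j-1}$, then $\max_{N\le n\le N^l}\mathbf m_n\ge\theta(1-\rho_j)-o(1)$ as $N\to\infty$, uniformly in $Q$ and $X$.

*Proof.* Since $\delta\sqrt{n_{i+1}}\ge n_i/\delta$, the weighted sum of the bounds in Theorem 7 telescopes. This gives (i).

For (ii), fix an integer $r$ and take $\delta=1/r$, $n_1=N$ and $n_{i+1}=r^4n_i^2$. Then $n_j\le(r^4N)^{2^{j-1}}\le N^l$ for large $N$. The weights in (i) add up to $1/\rho_j$, so $\max_i\mathbf m_{n_i}\ge\theta(1-\rho_j)-26/r$. Since $r$ is arbitrary, (ii) follows. ∎

At scale $2$ this corollary is void. The next bound covers that scale and has no error term. Its proof uses Cauchy–Schwarz against a product density, as in Chapman and Robbins (1951).

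**Theorem 9.** If $\theta>0$, then for every $n\ge2$,
$$\max(\mathbf m_n,\mathbf m_{n^2})>\theta^2/5 .$$
On the spider, therefore, $R_N(l)\le4/5$ for all $N\ge2$ and $l\ge2$, and every $X$ with $\max(\mathbf m_n,\mathbf m_{n^2})\le1/5$ for a single $n\ge 2$ is sticky.

*Proof.* Put $r=n^2$, $t=3/(4n)$ and $g=(1+t\xi)_+$. Let $\bar g=\mathbb Eg\ge1$ and $v=\mathbb E[\xi\max(\xi,-1/t)]\in[0,1]$. Then
$$\mathbb E[\xi g]=tv,\qquad \mathbb Eg^2=\bar g+t^2v\le\bar g(1+t^2v).$$
For a sample of size $r$, let $G=\prod_ig_i\ge0$. Then $\mathbb E[S_+G]\ge\mathbb E[SG]=rtv\,\bar g^{\,r-1}$. Lemma 4 and Cauchy–Schwarz give
$$\mathbf m_r\ge\frac{(\mathbb E[SG])^2}{r\,\mathbb EG^2}\ge\frac{rt^2v^2\,\bar g^{\,r-2}}{(1+t^2v)^r}\ge\frac9{16}v^2e^{-9v/16}.$$
The last expression increases in $v\in[0,1]$.

Next, $x(x-\frac43n)\le\frac43(x-n)^2$ for all $x$, since this is equivalent to $(x-2n)^2\ge0$. By Lemma 4,
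$$\theta-v=\mathbb E\big[|\xi|(|\xi|-\tfrac43n);\ \xi<-\tfrac43n\big]\le\tfrac43\,\mathbb E(D-n)_+^2\le\tfrac43\mathbf m_n .$$
If $\mathbf m_n\le\theta^2/5$, then $v\ge11\theta/15$. Hence $\mathbf m_{n^2}\ge\frac{121}{400}e^{-33/80}\theta^2>\theta^2/5$, because $e^{33/80}<1.511<121/80$. ∎

## 4 Attaining the Maximal Level

Let $0<b\le1/2$, and let $\omega$ be a probability measure with compact support in $[8/b,\infty)$. Put
$$p=\int x^{-2}d\omega,\qquad q=\int x^{-1}d\omega,\qquad a=\frac{b/2+q}{1/2-p}\le2b .$$
Define $X(b,\omega)$ on the first three legs of $\mathcal S_K$ by two components:

- the *bulk* has mass $1/2-p$ at $(a,1)$, and mass $1/4$ at each of $(b,2)$ and $(b,3)$;
- the *outliers* have mass $x^{-2}\omega(dx)$ at $(x,2)$.

Thus $\omega$ describes how the variance of the outliers is spread over distances. We have
$$m_1=0,\qquad m_2=-b/2,\qquad m_3=-b/2-2q,\qquad \mu=\mathbf 0,\qquad 1\le\sigma^2\le1+3b^2 .$$
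Let $Y=d(X,\mathbf 0)$ for an outlier and $Y=0$ otherwise. Then $\mathbb E[Y;Y>x]\le1/x$.

This variable is bounded and nondegenerate, and it lies at the threshold of stickiness. Moving the atom $(a,1)$ to $(a+e^{-N},1)$ makes it nonsticky. By contraction, this moves each of $X$, $\mu$ and $\mu_n$ by at most $e^{-N}$. So $\sigma\sqrt{\mathbf m_n}$ changes by at most $2\sqrt n\,e^{-N}$, and $\sigma$ by at most $2e^{-N}$. These changes are negligible when $n\le N^{O(1)}$, so it suffices to compute with $X(b,\omega)$ itself.

**Lemma 10.** For $X(b,\omega)$ and $n\ge4$,
$$\mathbf m_n\le\frac1n\mathbb E(\Sigma_1)_+^2+\omega\big((nb/4,\infty)\big)+\frac{256}{nb^2}.$$

*Proof.* By (1), $\sigma^2\mathbf m_n=\frac1n\sum_{k\le3}\mathbb E(\Sigma_k)_+^2$. For $k=2,3$, apply (3) with $Z_i=F_k(X_i)$. We have $\mathbb EU'\le-(n-1)b/2\le-3nb/8$, so Chebyshev's inequality gives $\mathbb P(U'>-nb/4)\le64\sigma^2/(nb^2)$. Therefore
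$$\frac1n\mathbb E(\Sigma_k)_+^2\le\mathbb E\big[F_k(X)^2;F_k(X)>nb/4\big]+\frac{64\sigma^4}{nb^2}.$$
The expectation on the right equals $\omega((nb/4,\infty))$ for $k=2$ and vanishes for $k=3$. Now use $1\le\sigma^2\le2$. ∎

From now on write $t=\log n/\log N$.

**Lemma 11.** Let $W$ be the continuous distribution function of a law with compact support in $(0,\infty)$. There are bounded, nondegenerate, nonsticky $X_N$ on $\mathcal S_K$ with
$$\mathbf m_n(X_N)=1-W(t)+\tfrac12W(t/2)+o(1)$$
as $N\to\infty$, locally uniformly in $t\in(0,\infty)$.

*Proof.* Take $b=1/\log N$, and define $\omega$ by $\omega([0,N^s])=W(s)$. Since $\log b/\log N\to0$ and $W$ is uniformly continuous, the last two terms in Lemma 10 add up to $1-W(t)+o(1)$.

For the first term, write $F_1(X)=Z-Y'-Y''$, where
$$Y'=Y\mathbf 1\{b\sqrt n<Y\le\sqrt n/b\},\qquad Y''=Y\mathbf 1\{Y>\sqrt n/b\}.$$
As $m_1=0$, the sum $\Sigma_1$ is the sum of the centered sample sums of $Z$, $-Y'$ and $-Y''$.

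- We have $|Z|\le b\sqrt n$ and $\mathbb EZ^2=W(t/2)+o(1)$. By (4), the positive part of the first sum has second moment at most $n(\frac12W(t/2)+o(1))$.
- The second sum has variance at most $n\,\mathbb E(Y')^2=o(n)$.
- The third sum is bounded above by $n\,\mathbb EY''\le b\sqrt n$.

Minkowski's inequality gives $\frac1n\mathbb E(\Sigma_1)_+^2\le\frac12W(t/2)+o(1)$, which proves the upper bound. The lower bound is Theorem 7 with $\delta=b$. ∎

Call $0<t_1<\dots<t_j$ a *chain* if $t_{i+1}\ge2t_i$ for all $i<j$.

**Theorem 12.** Let $f:(0,\infty)\to[0,1]$ be continuous with compact support. The following are equivalent.

(a) There are nondegenerate nonsticky $X_N$ on $\mathcal S_K$ with $1-\mathbf m_n(X_N)\ge f(t)-o(1)$ as $N\to\infty$, locally uniformly in $t\in(0,\infty)$.

(b) Every chain satisfies $\sum_{i=1}^j2^{i-j}f(t_i)\le1$.

The variables in (a) can be taken bounded.

*Proof.* Assume (a). By continuity it suffices to treat chains with $t_{i+1}>2t_i$. For fixed $\delta$ and large $N$, Corollary 8(i) applies to $n_i=\lceil N^{t_i}\rceil$. Letting $N\to\infty$ and then $\delta\to0$ gives (b).

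Assume (b), and let $W_0(t)\in[0,1]$ be the supremum of $\sum_i2^{i-j}f(t_i)$ over all chains with $t_j\le t$. This function is nondecreasing and vanishes near $0$. It is constant on $[T,\infty)$ if $f$ vanishes there, since deleting the points of a chain beyond $T$ does not decrease its sum.

The function $W_0$ is also continuous. Indeed, it is the supremum of the functions $t\mapsto\sum_i2^{i-j}f(tt_i)$ over chains with $t_j\le1$, and these are equicontinuous in $\log t$.

Appending $t$ to a chain that ends at or before $t/2$ shows that
$$f(t)\le W_0(t)-\tfrac12W_0(t/2).$$
Spread the missing mass $1-W_0(T)$ uniformly over $[T,2T]$ to obtain a distribution function $W$. The inequality persists for $W$: nothing changes for $t\le T$, and $f(t)=0$ for $t>T$. Lemma 11 now yields (a). ∎

**Theorem 13.** For every $K\ge3$, $j\ge1$ and $2^{j-1}<l<2^j$,
$$\lim_{N\to\infty}R_N(l)=\frac{2^{j-1}}{2^j-1}.$$

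*Proof.* The upper bound is Corollary 8(ii) with $\theta=1$.

For the lower bound, choose a continuous $f$ with $0\le f\le\rho_j$ that equals $\rho_j$ on $[1,l]$ and is supported in an interval $[t',t'']$ with $t''/t'<2^j$. A chain has at most $j$ points in this interval, so its sum is at most $\rho_j(1+\dots+2^{1-j})=1$. Theorem 12 applies. ∎

## 5 The Critical Scales

At $l=2^j$ the outliers reach the Poisson regime at the end of the window, and their skewness matters. Comparisons like (i) below are classical; see Pinelis (2014).

**Lemma 14.** Let $G\sim\mathcal N(0,v)$ be independent of $P=y(\lambda-\Pi_\lambda)$, where $y>0$ and $\Pi_\lambda$ is Poisson with mean $\lambda$. Let $w=y^2\lambda\le1$ and $v+w\le2$. There is an absolute constant $c_0>0$ such that $H=\mathbb E(G+P)_+^2$ satisfies:

(i) $H\le(v+w)/2$;

(ii) $H\le(v+w)/2-c_0\min(y,1)$ if $w\ge1/2$;

(iii) $H\le v/2+3w/y$ if $y\ge1$.

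*Proof.* Let $L_s$ be the independent sum of an $\mathcal N(0,v+(1-s)w)$ variable and $y(s\lambda-\Pi_{s\lambda})$. Let $\phi(x)=x_+^2$, so that $\mathbb E\phi(L_0)=(v+w)/2$ and $\mathbb E\phi(L_1)=H$. For $s<1$, Taylor's formula gives
$$\begin{aligned}\frac d{ds}\mathbb E\phi(L_s)&=\lambda\,\mathbb E\Big[\phi(L_s-y)-\phi(L_s)+y\phi'(L_s)-\frac{y^2}2\phi''(L_s)\Big]\\&=-2w\int_0^1(1-u)\,\mathbb P(0<L_s\le uy)\,du .\end{aligned}$$
This proves (i).

If $w\ge1/2$ and $s\le1/2$, the Gaussian part of $L_s$ has variance in $[1/4,2]$, and the Poisson part lies in $[-1,1]$ with probability at least $1/2$. The density of $L_s$ on $[0,1]$ is then bounded below by an absolute constant, which proves (ii).

For (iii), use $(G+P)_+\le G_++w/y$ and expand the square. ∎

**Theorem 15.** For every $K\ge3$ and $j\ge1$,
$$\rho_{j+1}<\liminf_{N\to\infty}R_N(2^j)\le\limsup_{N\to\infty}R_N(2^j)<\rho_j .$$

*Proof of the upper bound.* Suppose that along a subsequence there are nonsticky $X_N$, scaled to $\sigma=1$, with $\mathbf m_n\le1-\rho_j+o(1)$ on $[N,N^{2^j}]$. Fix an integer $r\ge2$, and take $\delta=1/r$, $n_1=\lfloor N^2/r^4\rfloor$ and $n_{i+1}=r^4n_i^2$. For large $N$, the sizes $n_1,\dots,n_j$ lie in the window. Corollary 8(i) gives
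$$\limsup_N V\big(N/(2r^3)\big)\le26\cdot2^j/r .$$
Since $r$ is arbitrary, $V(x)\to0$ for every fixed $x$. As $\beta\le\sqrt{V(x)}+1/x$, it follows that $\beta\to0$. By Lemma 4,
$$\mathbf m_N\ge\mathbb E(D-N\beta)_+^2\ge(1-2r^3\beta)_+^2\Big(1-V\big(N/(2r^3)\big)\Big).$$
Letting $N\to\infty$ and then $r\to\infty$ gives $\mathbf m_N\to1$. This contradicts $\mathbf m_N\le1-\rho_j+o(1)$.

*Proof of the lower bound.* We use $X(b,\omega)$ with a small fixed $b$. The measure $\omega$ will have finitely many atoms. Their weights do not depend on $N$, and their positions are constant multiples of distinct positive powers of $N$.

**Step 1: the cost of an atom.** Let $n=n(N)\in[N,N^{2^j}]$ be any sequence. We may pass to subsequences, so assume that $x/\sqrt n\to y(x)\in[0,\infty]$ for each atom $x$. At most one atom has $0<y(x)<\infty$.

As in Lemma 11, the atoms with $y(x)=\infty$ contribute at most $o(\sqrt n)$ to $(\Sigma_1)_+$. The remaining centered sum, divided by $\sqrt n$, has bounded fourth moments and converges in law to $G+P$ as in Lemma 14. Here $G$ comes from the bulk, of variance $b^2+o(1)$, and from the atoms with $y(x)=0$. The term $P$ comes from the atom with $0<y(x)<\infty$, if there is one.

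By Lemmas 10 and 14, $\limsup\mathbf m_n$ is at most $b^2/2$ plus a *cost* for each atom. An atom $x$ of weight $w$ costs at most $w$. If $x\le nb/4$, it costs at most $w/2$, and nothing if also $y(x)=\infty$. Parts (ii) and (iii) of Lemma 14 improve the cost of the Poisson atom.

**Step 2: the main atoms.** Fix $\gamma\in(2^{1-1/j},2)$. Take $x_1=bN/4$ and $x_i=N^{\gamma^{i-1}}$ for $2\le i\le j+1$, with weights $w_i$ and $w_1\ge1/2$.

Let $i$ be the first index with $y(x_i)=\infty$. It exists because $2\gamma^j>2^j$. We have $x_i\le nb/4$ for large $N$: for $i=1$ because $n\ge N$, and for $i\ge2$ because $x_i=o(x_{i-1}^2)$ and $x_{i-1}^2=O(n)$. So the main atoms cost at most
$$g_i=\frac12\sum_{k<i}w_k+\sum_{k>i}w_k .$$

Let $A\ge1$ be a constant and put $\varepsilon=c_0b/(4\sqrt A)$. If $n\le AN^2$ and $i\ge2$, then $i=2$ and $x_1$ is the Poisson atom, with $y(x_1)\ge b/(4\sqrt A)$. In this case Lemma 14(ii) lowers the cost to $g_2-\varepsilon$.

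For $j=1$, take $A=1$, $w_1=\frac23+\frac\varepsilon2$ and $w_2=\frac13-\frac\varepsilon2$. Then $\limsup\mathbf m_n\le\frac13-\frac\varepsilon2+\frac{b^2}2$, which is below $\frac13$ for small $b$. This settles $j=1$.

**Step 3: the extra atoms for $j\ge2$.** Fix $\delta>0$ with $\rho_{j-1}-3\delta>\rho_j$, and put
$$\alpha=1-\rho_{j-1}+3\delta,\qquad\kappa=\delta^2b^2/16,\qquad A=\kappa^{2^{1-j}-1}.$$
Let $n_2=AN^2$ and $n_{k+1}=\kappa n_k^2$, so that $n_{j+1}=N^{2^j}$. For $2\le k\le j$, add the atom $z_k=bn_k/4$ with weight $\varepsilon\rho_{j-1}2^{2-k}$. These weights add up to $\varepsilon$. The exponents $2^{k-1}$ of the extra atoms differ from those of the main atoms, because $2^{i-2}<\gamma^{i-1}<2^{i-1}$ for $2\le i\le j+1$.

If $n_k\le n\le n_{k+1}$, then $z_k\le nb/4$ and $y(z_k)\ge1/\delta$. By Lemma 14(iii), $z_k$ costs at most $3\delta\varepsilon$. The earlier extra atoms cost at most half their weight and the later ones at most their weight, which adds up to $(1-\rho_{j-1})\varepsilon$. So the extra atoms cost at most $\alpha\varepsilon$ for $n\ge n_2$, and at most $\varepsilon$ in any case.

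Together with Step 2, the total cost is at most $g_1+\varepsilon$ if $i=1$, and at most $g_i+\alpha\varepsilon$ if $i\ge2$.

**Step 4: the weights.** Choose $w_2=w_1/2-(1-\alpha)\varepsilon$ and $w_{i+1}=w_i/2$ for $i\ge2$, with $\sum_iw_i=1-\varepsilon$. Since $g_{i+1}-g_i=w_i/2-w_{i+1}$, all the bounds on the total cost equal $1-w_1$. Solving for $w_1$ gives
$$w_1=\rho_{j+1}\Big(1+\varepsilon\Big(\frac{1-\alpha}{\rho_j}-1\Big)\Big).$$
Here $1-\alpha>\rho_j$, and $\varepsilon$ is a constant multiple of $b^{2-2^{1-j}}$. For small $b$, all weights are positive and
$$\liminf_NR_N(2^j)\ge w_1-b^2/2>\rho_{j+1}.\qquad∎$$

## 6 Examples

**Example 16** (Scale three). In Lemma 11, let $W$ put mass $2/3$ on $[0.9,1]$ and mass $1/3$ on $[1.6,1.8]$. The limiting modulation takes the following values and is monotone in between.

| $t$ | $(0,0.9]$ | $[1,1.6]$ | $1.8$ | $[2,3.2]$ | $[3.6,\infty)$ |
|---|---|---|---|---|---|
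| $\lim\mathbf m_n$ | $1$ | $1/3$ | $0$ | $1/3$ | $1/2$ |

This attains the maximal level $2/3$ at scale $3$.

Levels above $1/2$ require such distant outliers. If $\sigma=1$ and $\mathbb E|\xi|^3=\beta_3$ on the spider, then $V(x)\ge1-\beta_3/x$. Theorem 7 with $\delta=\sqrt{\beta_3}\,n^{-1/4}$ gives
$$\mathbf m_n\ge\tfrac12-14\sqrt{\beta_3}\,n^{-1/4},$$
a bound that is trivial when $\delta>1$. A fixed level above $1/2$ therefore needs $\beta_3$ of order at least $N^{l/2}$.

**Example 17** (Sharpness in tree space). In the space of rooted trees on five taxa, the clades $12,13,23$ and $1234,1235,45$ span a convex copy of $\mathcal S_3\times\mathcal S_3$. Let $2^{j-1}<l<2^j$ and $\theta\in(0,1]$. Take $X=(X',X'')$, where $X'$ is an asymptotically extremal variable from Theorem 13, rescaled to variance $\theta$. Let $X''$ be uniform on the three points at distance $\sqrt{1-\theta}$ from the origin.

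The radial share of $X$ is $\theta$. The sample mean of $X''$ leaves the origin only if one leg receives more than half of the sample. Hoeffding's inequality therefore gives
$$\mathbf m_n(X)\le\theta\,\mathbf m_n(X')+3ne^{-n/18}.$$
So the constant $\theta(1-\rho_j)$ in Corollary 8(ii) is optimal for every $\theta$.

**Example 18** (Two branch points). The cone structure cannot be dropped. Attach two half-lines to each end of a segment of length $2$. Let $X$ be uniform on the four points at distance $A$ along these half-lines. Its mean is the midpoint of the segment. By folding along the segment, $\mathbf m_n\to1$, so the mean is nonsticky.

The sample mean leaves the segment only if one of the four points receives more than half of the sample. Hence
$$\mathbf m_n\le\frac n{(A+1)^2}+4ne^{-n/8}.$$
Taking $N$ large and then $A$ large, every level below $1$ occurs on this tree at every scale.
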